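\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A short proof of the separation principle for\\ linear-quadratic-Gaussian mean field games\\ with common noise}
\author{Claude}
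\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the separation principle of Cerenzia and Palmer for mean field games with observed common noise and a partially observed state. As in their work, the data are linear-quadratic, the initial law is Gaussian, the problem is posed under a reference measure, and the Riccati equations of the fully observed game are assumed solvable. The proof uses no theorem of filtering theory. One deterministic shift of the unobserved noise identifies the filter and shows that no admissible control can improve it. Completing a square then gives the equilibrium. The same square yields an explicit solution of the associated HJB--Kushner system.
\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the separation principle stated at the end of Section 8 of Cerenzia--Palmer \cite{CP}. In a linear-quadratic mean field game with common noise whose Riccati equations are solvable, a player who sees her state $X_t$ uses the feedback $-\Gamma_tX_t-\Lambda_t\bar\mu_t$, where $\bar\mu_t$ is the mean of the population. Now suppose that the initial law is Gaussian and that she sees only the common noise and a noisy linear measurement of her state. The principle asserts that she uses $-\Gamma_t\bar\eta_t-\Lambda_t\bar\mu_t$, with the same matrices, where $\bar\eta_t$ is the conditional mean of $X_t$.

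The proof in \cite{CP} goes through the Kushner equation and a lifted form of the functional It\^o calculus. A quadratic ansatz produces six coupled differential equations and an algebraic constraint, and the principle emerges from cancellations among them. Other treatments of partially observed linear-quadratic games, such as Bensoussan--Feng--Huang \cite{BFH}, Li--Li--Wu \cite{LLW} and Chen--Nie--Wu \cite{CNW}, combine filtering theory with forward-backward stochastic differential equations.

The shortest route we know of is the classical one for a single controller: complete the square, then project onto the observations (see \AA str\"om \cite{Astrom}). Its algebra is brief, but it needs two substantial inputs. The first is the Kalman--Bucy theorem. The second is that the estimation error does not depend on the control, although the observations do. Georgiou--Lindquist \cite[Section II]{GL} explain why the second input is the real difficulty. It is usually obtained by restricting the controls, as in Wonham \cite{Wonham}, or from nonlinear filtering theory, as in Liptser--Shiryaev \cite{LS} and Bensoussan \cite{Ben}.

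We keep the square and replace both inputs by a single application of the Cameron--Martin formula, which works for all admissible controls at once.

\subsection*{Conceptual Overview}

Consider one measurement $Z=X+\theta$, with $X$ and $\theta$ independent standard Gaussians. The shift $(X,\theta)\mapsto(X+c,\theta-c)$ leaves $Z$ unchanged, and its density is $e^{c(X-\theta)-c^2}$. Hence
\[
\EE\big[\varphi(Z)\,e^{c(X-\theta)-c^2}\big]=\EE[\varphi(Z)]
\]
for all $c\in\RR$ and bounded measurable $\varphi$. Thus the error $X-Z/2=(X-\theta)/2$ is Gaussian and independent of $Z$.

This argument, unlike a covariance calculation, does not use that the observation is Gaussian. It therefore survives nonlinear feedback: a shift that leaves the observations unchanged also leaves the control unchanged. In continuous time we need only exhibit such a shift whose density is the exponential of the estimation error. The Riccati equation of the filter supplies it.

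\subsection*{Reader's Guide}

Sections \ref{sec:notation} and \ref{sec:problem} fix the data and the game. Section \ref{sec:shift} carries out the shift, and Section \ref{sec:full} completes the square. Section \ref{sec:partial} states and proves the separation principle, Theorem \ref{thm:main}. Part (a) is the statement about the game. Part (b) is its formulation through the HJB--Kushner system used in \cite{CP}. Appendix \ref{apx:unique} adds that the equilibrium is unique; nothing else depends on it.

\section{Notation and technical preliminaries}\label{sec:notation}

Fix $T>0$, continuous functions $b,\bar b:[0,T]\to\RR^{d\times d}$, and matrices $\sigma,\sigma^0,s,\bar q\in\RR^{d\times d}$ with $\bar q$ symmetric. A scalar $s$ is read as a multiple of the identity. Fix also $H\in\RR^{d'\times d}$ and a symmetric positive definite $\Theta\in\RR^{d'\times d'}$. We often omit time subscripts.

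The reference space $(\Omega,\calF,\tilde\PP)$ carries four independent objects:
\begin{itemize}
\item an initial state $X_0\sim\calN(\bar\mu_0,\Pi_0)$, where $\Pi_0$ may be singular;
\item standard $d$-dimensional Brownian motions $W$ and $W^0$;
\item a $d'$-dimensional Brownian motion $Z$ with covariance $\Theta$.
\end{itemize}
Let $(\calF^0_t)$ and $(\calG_t)$ be the augmented filtrations of $W^0$ and of $(W^0,Z)$.

Besides It\^o's formula and Girsanov's theorem \cite[Theorem 3.5.1]{KS}, we use three textbook facts.

\medskip\noindent
\emph{Cameron--Martin formula.} Let $p_0\in\RR^d$ and $w\in L^2([0,t];\RR^d)$ be deterministic. Weight $\tilde\PP$ by the density
\begin{equation}\label{eq:CM}
D=\exp\Big(p_0\cdot(X_0-\bar\mu_0)-\tfrac12p_0\cdot\Pi_0p_0+\int_0^tw\cdot dW-\tfrac12\int_0^t|w|^2dr\Big).
\end{equation}
Then, on $[0,t]$, the quadruple $(X_0-\Pi_0p_0,\,W-\int_0^\cdot w\,dr,\,W^0,\,Z)$ has the law that $(X_0,W,W^0,Z)$ has under $\tilde\PP$.

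\medskip\noindent
\emph{Bene\v s' criterion} \cite[Corollary 3.5.16]{KS}. If $\varphi$ is a progressively measurable path functional with $|\varphi(t,z)|\le C(1+\sup_{r\le t}|z_r|)$, then the stochastic exponential of $\int\varphi(t,Z)\cdot dZ$ is a martingale.

\medskip\noindent
\emph{Standard Riccati equation} \cite[Chapter 6]{YZ}. If $C$ is a continuous matrix function and $Q,R,P_0$ are symmetric and nonnegative, then
\begin{equation}\label{eq:standard}
\dot P=CP+PC^\top+Q-PRP
\end{equation}
has a unique solution on $[0,T]$ starting from $P_0$. This solution is symmetric and nonnegative.

\section{Problem formulation}\label{sec:problem}

A \emph{flow} is an $(\calF^0_t)$-adapted family $\mu=(\mu_t)$ of probability measures on $\RR^d$, starting from the law of $X_0$, whose mean $\bar\mu_t$ is continuous and satisfies $\tilde\EE\sup_t|\bar\mu_t|^2<\infty$. A \emph{control} is a $(\calG_t)$-progressive $\RR^d$-valued process $\alpha$ with $\int_0^T|\alpha_t|^2dt<\infty$ almost surely. Together they determine the state
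\begin{equation}\label{eq:state}
dX_t=(b_tX_t+\bar b_t\bar\mu_t+\alpha_t)\,dt+\sigma\,dW_t+\sigma^0dW^0_t .
\end{equation}
As in \cite[Section 8]{CP}, a change of measure turns $Z$ into a measurement of $X$. Put
\begin{gather*}
\theta_t=Z_t-\int_0^tHX_r\,dr,\\
M_t(X)=\exp\Big(\int_0^tHX_r\cdot\Theta^{-1}dZ_r-\tfrac12\int_0^tHX_r\cdot\Theta^{-1}HX_r\,dr\Big).
\end{gather*}

\begin{defn}
A control $\alpha$ is \emph{admissible} if $d\PP^\alpha=M_T(X)\,d\tilde\PP$ defines a probability measure and $\EE^\alpha\int_0^T|\alpha_t|^2dt<\infty$. Its cost is
\[
J(\alpha)=\EE^\alpha\Big[\int_0^T\tfrac12|\alpha_t|^2dt+g(X_T,\bar\mu_T)\Big],\qquad g(x,m)=\tfrac12(x-sm)\cdot\bar q\,(x-sm).
\]
An \emph{equilibrium} is a flow $\mu$ together with an admissible minimizer $\alpha$ of $J$ such that, under $\PP^\alpha$, each $\mu_t$ is the conditional law of $X_t$ given $\calF^0_t$.
\end{defn}

By Girsanov's theorem, $W,W^0,\theta$ are Brownian motions under $\PP^\alpha$, and $(X_0,W,W^0,\theta)$ has the law that $(X_0,W,W^0,Z)$ has under $\tilde\PP$. So $dZ=HX\,dt+d\theta$ is the intended observation, and $\EE^\alpha\sup_t|X_t|^2<\infty$.

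The measure $\PP^\alpha$ is a probability whenever
\begin{equation}\label{eq:growth}
|\alpha_t|\le C\Big(1+\sup_{r\le t}|Z_r|\Big)\quad\text{for all }t,\text{ with $C$ a finite function of the path }W^0 .
\end{equation}
Indeed, freeze $(X_0,W,W^0)$, which is independent of $Z$. Then $X$ has linear growth in $Z$, and Bene\v s' criterion applies. In particular, every bounded control is admissible.

In the game with \emph{full information}, the admissible controls are instead the square-integrable processes that are progressive for the filtration of $(X_0,W,W^0)$. There is no change of measure, so in that game $\PP^\alpha$ means $\tilde\PP$.

\section{The shift approach to the filter}\label{sec:shift}

Let $\Pi$ be the solution, starting from $\Pi_0$, of the standard Riccati equation
\begin{equation}\label{eq:Pi}
\dot\Pi=b\Pi+\Pi b^\top+\sigma\sigma^\top-\Pi H^\top\Theta^{-1}H\Pi .
\end{equation}
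Set $K=\Pi H^\top\Theta^{-1}$ and $F=b-KH$, so that $\dot\Pi=b\Pi+\Pi F^\top+\sigma\sigma^\top$.

Given a flow and a control, define a $(\calG_t)$-adapted process $\bar\eta$ by the linear equation
\begin{equation}\label{eq:observer}
d\bar\eta=(b\bar\eta+\bar b\bar\mu+\alpha)\,dt+\sigma^0dW^0+K(dZ-H\bar\eta\,dt),\qquad\bar\eta_0=\bar\mu_0 .
\end{equation}
At this stage $\bar\eta$ is not known to be a conditional mean. Subtracting \eqref{eq:observer} from \eqref{eq:state}, we find that $e=X-\bar\eta$ solves
\begin{equation}\label{eq:error}
de=Fe\,dt+\sigma\,dW-K\,d\theta,\qquad e_0=X_0-\bar\mu_0 .
\end{equation}

\begin{lemma}\label{lem:shift}
Fix a flow, an admissible control $\alpha$ and $t\in[0,T]$. Under $\PP^\alpha$, the error $e_t$ has law $\calN(0,\Pi_t)$ and is independent of $\calG_t$. Equivalently, the conditional law of $X_t$ given $\calG_t$ is $\calN(\bar\eta_t,\Pi_t)$.
\end{lemma}

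\begin{proof}
Fix $\xi\in\RR^d$. Let $p$ solve $\dot p=-F^\top p$ on $[0,t]$ with $p_t=\xi$, and put $\chi=\Pi p$. Both paths are deterministic, and
\[
\dot\chi=b\chi+\sigma\sigma^\top p,\qquad K^\top p=\Theta^{-1}H\chi .
\]
Apply the Cameron--Martin shift with the vector $p_0$ and with $w=\sigma^\top p$. It leaves $(W^0,Z)$ unchanged, hence also $\bar\mu$ and $\alpha$. By the equation for $\chi$, it therefore replaces $X$ by $X-\chi$. So for every $E\in\calG_t$, with $D$ as in \eqref{eq:CM},
\begin{equation}\label{eq:invariance}
\tilde\EE\big[1_E\,D\,M_t(X-\chi)\big]=\tilde\EE\big[1_E\,M_t(X)\big].
\end{equation}
Expanding the definition of $M_t$ gives
\[
M_t(X-\chi)=M_t(X)\exp\Big(-\int_0^tH\chi\cdot\Theta^{-1}d\theta-\tfrac12\int_0^tH\chi\cdot\Theta^{-1}H\chi\,dr\Big),
\]
while the product rule and \eqref{eq:error} give
\[
d(p\cdot e)=w\cdot dW-H\chi\cdot\Theta^{-1}d\theta,\qquad
d(p\cdot\chi)=\big(|w|^2+H\chi\cdot\Theta^{-1}H\chi\big)\,dr .
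\]
Hence $D\,M_t(X-\chi)=M_t(X)\exp(p_t\cdot e_t-\frac12p_t\cdot\chi_t)$, and \eqref{eq:invariance} becomes
\[
\EE^\alpha\big[1_E\exp(\xi\cdot e_t)\big]=\PP^\alpha(E)\,\exp\big(\tfrac12\,\xi\cdot\Pi_t\xi\big).
\]
Thus, conditionally on any $E\in\calG_t$ of positive probability, $e_t$ has the Laplace transform of $\calN(0,\Pi_t)$.
\end{proof}

\section{Mean field game with common noise}\label{sec:full}

From now on we assume that the Riccati equations
\begin{equation}\label{eq:riccati}
\begin{aligned}
\dot\Gamma&=\Gamma^2-\Gamma b-b^\top\Gamma, &\Gamma_T&=\bar q,\\
\dot\Lambda&=(\Gamma-b^\top)\Lambda-\Lambda A-\Gamma\bar b,\qquad&\Lambda_T&=-\bar q s,
\end{aligned}
\end{equation}
where $A=b+\bar b-\Gamma-\Lambda$, have a solution on $[0,T]$. By uniqueness, $\Gamma$ is symmetric. The matrix $\Lambda$ is called $\Lambda^0$ in \cite{CP}. The candidate for the equilibrium mean is the solution, starting from $\bar\mu_0$, of
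\begin{equation}\label{eq:mean}
d\bar\mu=A\bar\mu\,dt+\sigma^0dW^0 .
\end{equation}
Define
\[
U(t,x,m)=\tfrac12x\cdot\Gamma_tx+x\cdot\Lambda_tm+\tfrac12m\cdot\Gamma^0_tm+\Delta_t,
\]
where the last two coefficients solve the linear equations
\begin{align*}
\dot\Gamma^0&=\Lambda^\top\Lambda-\Gamma^0A-A^\top\Gamma^0-\Lambda^\top\bar b-\bar b^\top\Lambda,&\Gamma^0_T&=s^\top\bar qs,\\
\dot\Delta&=-\tfrac12\tr\big[\sigma\sigma^\top\Gamma+\sigma^0(\sigma^0)^\top(\Gamma+2\Lambda+\Gamma^0)\big],&\Delta_T&=0 .
\end{align*}
Then $U(T,\cdot,\cdot)=g$. Put $J_0=\tilde\EE\,U(0,X_0,\bar\mu_0)$.

\begin{lemma}\label{lem:square}
Suppose that the flow has mean \eqref{eq:mean}. Under either information structure, every admissible control satisfies
\begin{equation}\label{eq:square}
J(\alpha)=J_0+\tfrac12\,\EE^\alpha\int_0^T|\alpha+\Gamma X+\Lambda\bar\mu|^2dt .
\end{equation}
\end{lemma}

\begin{proof}
For a control value $\alpha\in\RR^d$, the generator of $(X,\bar\mu)$ is
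\[
\calL^\alpha=(bx+\bar bm+\alpha)\cdot\partial_x+Am\cdot\partial_m+\tfrac12\tr\big[\sigma\sigma^\top\partial^2_{xx}+\sigma^0(\sigma^0)^\top(\partial_x+\partial_m)^2\big],
\]
where $(\partial_x+\partial_m)^2$ has entries $(\partial_{x_i}+\partial_{m_i})(\partial_{x_j}+\partial_{m_j})$. We claim that
\begin{equation}\label{eq:pointwise}
(\partial_t+\calL^\alpha)U+\tfrac12|\alpha|^2=\tfrac12|\alpha+\Gamma x+\Lambda m|^2 .
\end{equation}
Since $\partial_xU=\Gamma x+\Lambda m$, the terms containing $\alpha$ agree. The trace term cancels $\dot\Delta$. What remains of the left side minus the right side is
\begin{multline*}
\tfrac12x\cdot\big(\dot\Gamma+\Gamma b+b^\top\Gamma-\Gamma^2\big)x
+x\cdot\big(\dot\Lambda+b^\top\Lambda+\Gamma\bar b+\Lambda A-\Gamma\Lambda\big)m\\
+\tfrac12m\cdot\big(\dot\Gamma^0+\Gamma^0A+A^\top\Gamma^0+\Lambda^\top\bar b+\bar b^\top\Lambda-\Lambda^\top\Lambda\big)m=0 .
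\end{multline*}
Now apply It\^o's formula to $U(t,X_t,\bar\mu_t)$ under $\PP^\alpha$. The stochastic integrands are linear in $(X,\bar\mu)$, hence square integrable. Taking expectations gives \eqref{eq:square}.
\end{proof}

\begin{thm}\label{thm:full}
If \eqref{eq:riccati} has a solution on $[0,T]$, then the game with full information has an equilibrium with mean \eqref{eq:mean} and feedback $\alpha_t=-\Gamma_tX_t-\Lambda_t\bar\mu_t$.
\end{thm}

\begin{proof}
The closed-loop equation is linear, so the feedback is admissible. It is optimal by \eqref{eq:square}. Under it, $d(X-\bar\mu)=(b-\Gamma)(X-\bar\mu)\,dt+\sigma\,dW$, so $X-\bar\mu$ is centered and independent of $W^0$. The conditional laws of $X_t$ given $\calF^0_t$ therefore form a flow with mean $\bar\mu$. Since the control problem depends on the flow only through its mean, this flow is an equilibrium.
\end{proof}

\subsection*{Discussion of the solvability of the Riccati equations}

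The matrix $P=\Gamma+\Lambda$ solves
\[
\dot P=P^2-b^\top P-P(b+\bar b),\qquad P_T=\bar q-\bar qs .
\]
Suppose, as in the solvability discussion of \cite{CP}, that $\bar q\ge0$, that $s\le1$ is a scalar, and that each $\bar b_t$ is a multiple of the identity. After time reversal, the equations for $\Gamma$ and $P$ have the form \eqref{eq:standard}, with $C=b^\top$ and $C=b^\top+\frac12\bar b$ respectively. So \eqref{eq:riccati} is solvable for every $T$, and $\Lambda$ is symmetric.

The equation printed in \cite{CP} has $\Lambda^\top A$ where \eqref{eq:riccati} has $\Lambda A$. The two agree whenever $\Lambda$ is symmetric. For general matrices, the proof of Lemma \ref{lem:square} shows that $\Lambda A$ is the form required.

\section{Mean field game with common noise and partial information}\label{sec:partial}

We first recall the HJB--Kushner system of \cite[Section 8]{CP} for the present data. Its unknowns are $(\calG_t)$-adapted random fields $u,v,k$, a $(\calG_t)$-adapted family $\eta$ of probability measures with mean $\bar\eta$, and a flow $\mu$. Write
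\[
a=\sigma\sigma^\top+\sigma^0(\sigma^0)^\top,\qquad
\hat\alpha_t=-\int_{\RR^d}\partial_xu_t\,d\eta_t,\qquad
B_t(x)=b_tx+\bar b_t\bar\mu_t+\hat\alpha_t .
\]
The system is
\begin{align}
du_t={}&-\Big(\tfrac12\tr[a\,\partial^2_{xx}u_t]+B_t\cdot\partial_xu_t+\tr[\sigma^0\partial_xv_t]+\tfrac12|\hat\alpha_t|^2\Big)dt\notag\\
&+v_t\cdot dW^0_t+k_t\cdot(dZ_t-Hx\,dt),\label{eq:HJB}\\
d\eta_t={}&\Big(\tfrac12\tr[a\,\partial^2_{xx}\eta_t]-\dv(B_t\eta_t)\Big)dt-\dv(\eta_t\,\sigma^0dW^0_t)\notag\\
&+\eta_t\,H(x-\bar\eta_t)\cdot\Theta^{-1}(dZ_t-H\bar\eta_t\,dt),\label{eq:Kushner}\\
u_T={}&g(\cdot,\bar\mu_T),\qquad\eta_0=\calN(\bar\mu_0,\Pi_0),\qquad\mu_t=\EE^{\hat\alpha}[\eta_t\,|\,\calF^0_t].\label{eq:side}
\end{align}
Equation \eqref{eq:Kushner} is understood in the sense of distributions.

\begin{thm}[Separation Principle]\label{thm:main}
Take the linear-quadratic data and Gaussian initial law of Section \ref{sec:notation}. Suppose that the full information Riccati equations \eqref{eq:riccati} have a solution $(\Gamma,\Lambda)$ on $[0,T]$.
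\begin{enumerate}
\item[(a)] The game with partial information has an equilibrium $(\mu,\alpha^*)$ with mean \eqref{eq:mean} and feedback
\begin{equation}\label{eq:feedback}
\alpha^*_t=-\Gamma_t\bar\eta_t-\Lambda_t\bar\mu_t ,
\end{equation}
where $\bar\eta_t=\EE^{\alpha^*}[X_t\,|\,\calG_t]$ solves \eqref{eq:observer}. The coefficients and the mean are those of Theorem \ref{thm:full}. Up to null sets, $\alpha^*$ is the only optimal admissible control for $\mu$.

\item[(b)] Let $S$ and $c$ solve the linear equations
\[
\dot S=-SF-F^\top S-\Gamma^2,\qquad\dot c=-\tfrac12\tr\big[(\sigma\sigma^\top+K\Theta K^\top)S\big],\qquad S_T=0,\quad c_T=0 .
\]
Then the flow $\mu$, the measures $\eta_t=\calN(\bar\eta_t,\Pi_t)$ and the field
\begin{equation}\label{eq:u}
u_t(x)=U(t,x,\bar\mu_t)+\tfrac12(x-\bar\eta_t)\cdot S_t(x-\bar\eta_t)+c_t
\end{equation}
solve \eqref{eq:HJB}--\eqref{eq:side}, with $v$ and $k$ given by \eqref{eq:vk} below. Moreover,
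\begin{equation}\label{eq:hatalpha}
\hat\alpha_t=-\int_{\RR^d}\partial_xu_t\,d\eta_t=-\Gamma_t\bar\eta_t-\Lambda_t\bar\mu_t .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $\bar\mu$ be given by \eqref{eq:mean}, and let $\alpha$ be any admissible control. Substitute $X=\bar\eta+e$ in \eqref{eq:square}. The variable $\alpha_t+\Gamma_t\bar\eta_t+\Lambda_t\bar\mu_t$ is $\calG_t$-measurable, so Lemma \ref{lem:shift} removes the cross term and gives
\begin{equation}\label{eq:separated}
J(\alpha)=J_0+\tfrac12\int_0^T\tr[\Gamma\Pi\Gamma]\,dt+\tfrac12\,\EE^\alpha\int_0^T|\alpha+\Gamma\bar\eta+\Lambda\bar\mu|^2dt .
\end{equation}
Only the last term depends on $\alpha$. Since $\PP^\alpha$ is equivalent to $\tilde\PP$, this term vanishes exactly when $\alpha=-\Gamma\bar\eta-\Lambda\bar\mu$ holds $dt\otimes\tilde\PP$-almost everywhere. Inserting this relation in \eqref{eq:observer} gives a linear equation driven by $(W^0,Z)$. So exactly one control $\alpha^*$ satisfies the relation.

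We check that $\alpha^*$ is admissible. Since $K$ is $C^1$, the process $\bar\eta-\sigma^0W^0-KZ$ solves a linear ordinary differential equation with forcing linear in $(\bar\mu,W^0,Z)$. Gronwall's inequality gives \eqref{eq:growth}. Under $\PP^{\alpha^*}$, the triple $(X,\bar\mu,\bar\eta)$ solves a linear equation driven by $(W,W^0,\theta)$, so $\alpha^*$ is square integrable. Thus $\alpha^*$ is the unique minimizer, and Lemma \ref{lem:shift} identifies $\bar\eta_t$ as the conditional mean.

Finally, under $\alpha^*$ we have
\begin{equation}\label{eq:fluct}
d(X-\bar\mu)=\big((b-\Gamma)(X-\bar\mu)+\Gamma e\big)dt+\sigma\,dW .
\end{equation}
By \eqref{eq:error} and \eqref{eq:fluct}, $X-\bar\mu$ is a linear functional of $(X_0-\bar\mu_0,W,\theta)$. Under $\PP^{\alpha^*}$ it is therefore centered and independent of $W^0$. The conditional laws $\mu_t$ of $X_t$ given $\calF^0_t$ thus have mean $\bar\mu_t$, and $(\mu,\alpha^*)$ is an equilibrium.
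\end{proof}

\begin{proof}[Proof of (b)]
We have $\partial_xu_t=\Gamma x+\Lambda\bar\mu+S(x-\bar\eta)$. Integrating against $\eta_t$ gives \eqref{eq:hatalpha}, so $\hat\alpha=\alpha^*$. The first two conditions in \eqref{eq:side} are immediate. The third follows from Lemma \ref{lem:shift} and the tower property.

\emph{The backward equation.} Write $u_t(x)=V(t,x,\bar\mu_t,\bar\eta_t)$, where
\[
V(t,x,m,n)=U(t,x,m)+R(t,x-n),\qquad R(t,e)=\tfrac12e\cdot S_te+c_t .
\]
With all derivatives evaluated at $(t,x,\bar\mu_t,\bar\eta_t)$, set
\begin{equation}\label{eq:vk}
v_t(x)=(\sigma^0)^\top(\partial_m+\partial_n)V,\qquad k_t(x)=K^\top\partial_nV .
\end{equation}
Apply It\^o's formula with $x$ fixed. The $dW^0$ and $dZ$ terms match those of \eqref{eq:HJB}. The $dt$ terms match if
\begin{equation}\label{eq:V}
(\partial_t+\calA)V+\tfrac12|\alpha|^2=0,
\end{equation}
where $\alpha=-\Gamma n-\Lambda m$ and $\calA$ is the closed-loop generator of $(X,\bar\mu,\bar\eta)$:
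\begin{align*}
\calA={}&(bx+\bar bm+\alpha)\cdot\partial_x+Am\cdot\partial_m+\big(bn+\bar bm+\alpha+KH(x-n)\big)\cdot\partial_n\\
&+\tfrac12\tr\big[\sigma\sigma^\top\partial^2_{xx}+\sigma^0(\sigma^0)^\top(\partial_x+\partial_m+\partial_n)^2+K\Theta K^\top\partial^2_{nn}\big].
\end{align*}
Put $e=x-n$. On $U$ the operator $\calA$ acts as $\calL^\alpha$, so \eqref{eq:pointwise} gives
\[
(\partial_t+\calA)U+\tfrac12|\alpha|^2=\tfrac12|\Gamma e|^2 .
\]
On $R$ it acts as $Fe\cdot\partial_e+\frac12\tr[(\sigma\sigma^\top+K\Theta K^\top)\partial^2_{ee}]$, so the equations for $S$ and $c$ give
\[
(\partial_t+\calA)R=-\tfrac12|\Gamma e|^2 .
\]
Adding the two identities proves \eqref{eq:V}.

\emph{The forward equation.} The Fourier transform of $\eta_t$ is $\phi_t(\xi)=\exp(i\xi\cdot\bar\eta_t-\frac12\xi\cdot\Pi_t\xi)$. Since $\dot\Pi+K\Theta K^\top=b\Pi+\Pi b^\top+\sigma\sigma^\top$, It\^o's formula gives
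\[
\frac{d\phi}{\phi}=\Big(i\xi\cdot B(\bar\eta)-\xi\cdot b\Pi\xi-\tfrac12\xi\cdot a\xi\Big)dt+i\xi\cdot\sigma^0dW^0+i\xi\cdot K(dZ-H\bar\eta\,dt).
\]
Because $\int(x-\bar\eta)\exp(i\xi\cdot x)\,\eta(dx)=i\Pi\xi\,\phi$, this is \eqref{eq:Kushner} tested against $\exp(i\xi\cdot x)$. All coefficients grow at most polynomially in $\xi$. Fourier inversion and the stochastic Fubini theorem therefore extend the identity to Schwartz test functions.
\end{proof}

\begin{rem}
In the notation of \cite[Theorem 8.2]{CP}, formula \eqref{eq:u} reads $\Sigma=\Gamma+S$, $\Sigma^1=S$, $\Lambda^1=-S$ and $\Sigma^0=\Gamma^0$. This accounts for the cancellations found there: $u$ is the full information value plus the expected future cost of the estimation error.
\end{rem}

\begin{rem}
We depart from two auxiliary formulas printed in \cite{CP}. Neither is part of the statement of the separation principle. First, \eqref{eq:Pi} has no term $\sigma^0(\sigma^0)^\top$, because $W^0$ is observed. That term appears in the statement of \cite[Theorem 8.2]{CP} but not in its proof. Second, we verify the Kushner equation itself and make no claim about its lifted form. Integrating the printed lifted equation in $x$ for the Gaussian density leaves the term $\tr[HK]$, so a zeroth-order term appears to be missing from it.
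\end{rem}

\subsection*{Comparison with the literature}

The principle proved here is that of \cite{CP}, and a closely related equilibrium was obtained earlier in \cite{BFH}. Theorem \ref{thm:full} is standard; see Carmona--Delarue \cite{CD}. The passage from \eqref{eq:square} to \eqref{eq:separated} is the classical argument reviewed in \cite[Section II]{GL}. A linear equation for the cost of the error, like ours for $S$, appears for example in Sun--Xiong \cite{SX}.

The conclusion of Lemma \ref{lem:shift} is also classical. The saving lies in its proof, which can be compared with the following routes.
\begin{itemize}
\item One can restrict the controls so that the controlled and uncontrolled observations generate the same filtration, and then filter the uncontrolled system. This is done in \cite{GL} through well-posed feedback laws. It is done in \cite{LLW,CNW} through controls adapted to both filtrations, with a further lemma comparing two infima.
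\item One can invoke the theory of conditionally Gaussian processes \cite[Chapters 11--12]{LS}, or derive and solve the Zakai equation \cite{Ben,BY}.
\item One can use innovations and the Fujisaki--Kallianpur--Kunita representation, as in \cite{SX}. That derivation uses the independence of the error from the observations as an input.
\end{itemize}
The proof of Lemma \ref{lem:shift} needs one deterministic shift and two uses of the product rule. As a result, part (a) is proved from scratch without comparing filtrations, and without an innovations process, a martingale representation or a stochastic PDE. Several of the cited works cover settings that we do not: martingale noise in \cite{GL}, non-Gaussian initial laws for a single controller in \cite{BY}, and more general games with $\varepsilon$-Nash estimates in \cite{BFH,LLW,CNW}.

The ingredients of the shift have their own history. The path $p$ is the adjoint variable in the duality of Kalman--Bucy \cite{KB}. Obtaining identities by shifting the driving noise is the method of Bismut \cite{Bismut}, and varying the hidden noise with the observation held fixed underlies Bismut--Michel \cite{BM}. We do not know a reference that proves Lemma \ref{lem:shift} by this shift, but the filtering literature is large and we make no claim of priority.

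\appendix

\section{Uniqueness of the equilibrium}\label{apx:unique}

This complement uses one more standard fact. A linear backward SDE in a Brownian filtration, with bounded coefficients and square-integrable data, has a unique solution $(\rho,\zeta)$ with $\EE\sup_t|\rho_t|^2+\EE\int_0^T|\zeta_t|^2dt<\infty$; see \cite[Chapter 7]{YZ}.

\begin{prop}
Under the assumptions of Theorem \ref{thm:main}, the equilibrium constructed there is the only equilibrium in the sense of Section \ref{sec:problem}.
\end{prop}

\begin{proof}
Let $(\mu,\alpha)$ be any equilibrium. In the filtration $(\calF^0_t)$, solve
\[
d\rho=\big((\Gamma-b^\top)\rho-\Gamma\bar b\bar\mu\big)dt+\zeta\,dW^0,\qquad\rho_T=-\bar qs\bar\mu_T .
\]
For an admissible control $\beta$, the drift of $\frac12X\cdot\Gamma X+\rho\cdot X$ is
\[
\tfrac12|\beta+\Gamma X+\rho|^2-\tfrac12|\beta|^2+\Big(\rho\cdot\bar b\bar\mu-\tfrac12|\rho|^2+\tfrac12\tr[a\Gamma]+\tr[\zeta^\top\sigma^0]\Big).
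\]
Its terminal value is $g(X_T,\bar\mu_T)-g(0,\bar\mu_T)$. Its stochastic integrals are $\PP^\beta$-martingales, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. The bracketed term and $g(0,\bar\mu_T)$ depend only on $W^0$, whose law does not depend on $\beta$. Lemma \ref{lem:shift} therefore gives
\[
J(\beta)=C+\tfrac12\,\EE^\beta\int_0^T|\beta+\Gamma\bar\eta+\rho|^2dt,
\]
with $C$ independent of $\beta$.

The feedback $-\Gamma\bar\eta-\rho$ satisfies \eqref{eq:growth} by the argument used for $\alpha^*$. Its closed-loop equation is linear with square-integrable inputs, so it is admissible. Hence $\alpha=-\Gamma\bar\eta-\rho$.

Let $m$ solve
\[
dm=\big((b-\Gamma)m+\bar b\bar\mu-\rho\big)dt+\sigma^0dW^0,\qquad m_0=\bar\mu_0 .
\]
Then $X-m$ solves the equation in \eqref{eq:fluct}, so under $\PP^\alpha$ it is centered and independent of $W^0$. The equilibrium condition forces $\bar\mu=m$. Putting $\delta=\rho-\Lambda\bar\mu$ and using \eqref{eq:riccati}, we obtain
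\begin{gather*}
d\bar\mu=(A\bar\mu-\delta)\,dt+\sigma^0dW^0,\\
d\delta=(\Gamma+\Lambda-b^\top)\delta\,dt+(\zeta-\Lambda\sigma^0)\,dW^0,\qquad\delta_T=0 .
\end{gather*}
Uniqueness for the linear backward equation gives $\delta=0$. So $\bar\mu$ solves \eqref{eq:mean} and $\alpha=\alpha^*$, which determines $\mu$.
\end{proof}

\end{document}
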